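# $\ell_1^2-\eta\ell_2^2$ regularization: linear convergence of all stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear ill-posed problems, Li and Ding proved that global minimizers of the Tikhonov functional with penalty $\|x\|_1^2-\eta\|x\|_2^2$ converge to a sparse solution at the rate $\mathcal O(\delta)$, provided that $\eta<1$ and a source condition holds. We prove this rate for all stationary points, including inexact ones, and for $0<\eta\le1$. The source condition is replaced by a strictly weaker condition, which we show to be necessary and sufficient: the exact solution is sparse and is the only critical point of the penalty on the solution set. For $\eta=1$, the stationary points must in general be confined to a ball, whose radius is arbitrary. For global minimizers we need neither a source condition nor uniqueness. Finally, we show that the half variation iteration with continuation reaches an error $\mathcal O(\delta)$ in $\mathcal O(\log(1/\delta))$ steps.

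## 1 Introduction

We consider the ill-posed equation
$$Ax=y,\tag{1.1}$$
where $A$ is a bounded linear operator from the real space $\ell_2$ into a real Hilbert space $Y$, and $0\ne y\in A(\ell_1)$. Only data $y^\delta$ with $\|y^\delta-y\|\le\delta$, $\delta>0$, are available. We write $\|\cdot\|$ for the norm of $Y$ and $\|\cdot\|_p$ for that of $\ell_p$. To recover sparse solutions, Li and Ding [9] proposed the functional
$$\mathcal J_\alpha(x)=\frac1q\|Ax-y^\delta\|^q+\alpha\mathcal R(x),\qquad \mathcal R(x)=\|x\|_1^2-\eta\|x\|_2^2,\tag{1.2}$$
with $\alpha>0$, $1\le q\le2$ and $0<\eta\le1$. We set $\mathcal R=+\infty$ outside $\ell_1$.

### 1.1 Some convergence rate results for sparse regularization

The analysis of $\ell_1$ regularization for (1.1) goes back to Daubechies, Defrise and De Mol [2]. Grasmair, Haltmeier and Scherzer [7] gave necessary and sufficient conditions for its linear convergence. Flemming and Gerth [5] showed that injectivity of $A$ suffices, and they also treated non-sparse solutions. For convex penalties, the relation between linear rates and sharp minima is studied in [4].

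Among non-convex penalties, $\ell_1-\ell_2$ was analyzed by Yin, Lou, He and Xin [16], and $\alpha\ell_1-\beta\ell_2$ by Ding and Han [3]. Tran and Webster [14] gave null space conditions for global minimizers of concave non-separable penalties.

The main result for (1.2) is in [9, Section 3]. Let $x^\dagger$ be a sparse $\mathcal R$-minimizing solution, let $e_i$ be the unit vectors, and assume
$$e_i=A^*\omega_i\quad\text{for some }\omega_i\in Y,\qquad i\in\operatorname{supp}x^\dagger.\tag{1.3}$$
If $\eta<1$, then global minimizers converge at the rate $\mathcal O(\delta)$, both for an a priori parameter choice and for the discrepancy principle. The constants contain the factor $(1-\eta)^{-1}$. The case $\eta=1$, which performs best in most experiments of [9], is left open. The rates in the nonlinear sequel [10] also require $\eta<1$ and a source condition. In finite dimensions, Yu and Huang [17] proved that a solution supported in $I$ is the unique $\mathcal R$-minimizing solution if
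$$\|h_I\|_1+\eta\|h\|_2<\|h_{I^c}\|_1\qquad\text{for all }h\in\ker A\setminus\{0\}.\tag{1.4}$$
They also proved stability of global minimizers under a restricted isometry condition.

These error estimates concern global minimizers, whereas the algorithms of [9] are only known to approach stationary points. For other penalties, Loh and Wainwright [11] bounded the error of stationary points under restricted strong convexity. Hu, Wang and Yang [8] analyzed $\ell_1-\ell_2$ thresholding under a restricted isometry condition. Both works are finite-dimensional. In Hilbert spaces, Obmann and Haltmeier [12] obtained rates for critical points in the absolute symmetric Bregman distance. They assume a source condition and a restriction on the non-convexity, and their stationarity tolerance enters the error bound additively.

### 1.2 Contribution and organization

We improve the rate theorem of [9] in four ways. All results allow $0<\eta\le1$.

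- **Stationary points.** The rate $\mathcal O(\delta)$ holds for all approximate stationary points, with a tolerance independent of $\delta$, if and only if $x^\dagger$ is sparse and is the only critical point of $\mathcal R$ on the solution set (Theorems 3.5 and 3.7). If $\eta=1$ and $\inf_j\|Ae_j\|=0$, the statement refers to points in an arbitrary fixed ball. This restriction cannot be dropped in general.

- **Weaker hypotheses.** For an $s$-sparse solution, our condition follows from each of (1.3), (1.4), injectivity, and the null space property of order $s+1$. It can hold when $\ell_1$ minimization fails. We also give explicit constants independent of $\eta$, and estimates for non-sparse solutions (Theorem 4.2).

- **Global minimizers.** If the $\mathcal R$-minimizing solutions are sparse, global minimizers converge at the rate $\mathcal O(\delta)$ without a source condition, injectivity or uniqueness. For $\eta=1$ we need one condition on the columns of $A$, without which even convergence fails (Theorem 3.8).

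- **Computation.** The half variation iteration of [9], combined with continuation, attains the error $\mathcal O(\delta)$ in $\mathcal O(\log(1/\delta))$ steps (Theorem 5.2).

Section 2 collects properties of the penalty. Section 3 proves the rate and its converse. Section 4 treats null space conditions, Section 5 analyzes the algorithm, and Section 6 gives examples.

## 2 Preliminaries

For $I\subset\mathbb N$, the sequence $x_I$ agrees with $x$ on $I$ and vanishes elsewhere. A sequence is *sparse* if its support is finite. We put $\mathcal N=\ker A\cap\ell_1$, and a *solution* is an element of $\ell_1$ satisfying (1.1). All arguments also apply with $\mathbb R^n$ in place of $\ell_2$.

For $x\in\ell_1$, let
$$\partial\mathcal R(x)=\bigl\{2\|x\|_1\xi-2\eta x:\ \|\xi\|_\infty\le1,\ \xi_ix_i=|x_i|\text{ for all }i\bigr\}\subset\ell_\infty .$$
This is the convex subdifferential of $\|\cdot\|_1^2$, shifted by $-2\eta x$. Hence every $p\in\partial\mathcal R(x)$ satisfies
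$$\mathcal R(u)\ge\mathcal R(x)+\langle p,u-x\rangle-\eta\|u-x\|_2^2\qquad(u\in\ell_1),\tag{2.1}$$
$$\|p\|_\infty\le2\|x\|_1,\qquad\langle p,x\rangle=2\mathcal R(x).\tag{2.2}$$
The one-sided directional derivative is $\mathcal R'(x;h)=\max_{p\in\partial\mathcal R(x)}\langle p,h\rangle$. Since
$$\mathcal R(x)=\sum_{i\ne j}|x_i||x_j|+(1-\eta)\|x\|_2^2,$$
the penalty is non-negative and, by Fatou's lemma, weakly sequentially lower semi-continuous on $\ell_2$.

**Definition 2.1.** A solution $z$ is *$\mathcal R$-minimizing* if it minimizes $\mathcal R$ among all solutions. It is *critical* if $\mathcal R'(z;h)\ge0$ for all $h\in\mathcal N$.

**Definition 2.2.** Let $\varepsilon\ge0$. A point $x\in\ell_1$ is *$\varepsilon$-stationary* for $\mathcal J_\alpha$ if there are $p\in\partial\mathcal R(x)$ and $w\in Y$ with
$$\alpha w\in\partial\bigl(\tfrac1q\|\cdot\|^q\bigr)(y^\delta-Ax),\qquad\|A^*w-p\|_\infty\le\varepsilon .$$
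It is *stationary* if this holds with $\varepsilon=0$.

For $q=2$ the condition reads $\|A^*(Ax-y^\delta)+\alpha p\|_\infty\le\varepsilon\alpha$. Every $\mathcal R$-minimizing solution is critical. Every local minimizer $x$ of $\mathcal J_\alpha$ is stationary, because it minimizes the continuous convex function $\mathcal J_\alpha+\alpha\eta\|\cdot-x\|_2^2$ on $\ell_1$.

The following inequality takes the place of the minimizing property. The same device is used in [12].

**Lemma 2.3.** *Let $x$ be $\varepsilon$-stationary with subgradient $p$, and let $r=\|Ax-y^\delta\|$. For every solution $z$,*
$$\langle p,x-z\rangle\le\frac{\delta^q-r^q}{q\alpha}+\varepsilon\|x-z\|_1 .\tag{2.3}$$

**Proof.** By convexity,
$$\frac{\delta^q}q\ge\frac1q\|y^\delta-y\|^q\ge\frac{r^q}q+\alpha\langle A^*w,x-z\rangle .$$
Now use $\|A^*w-p\|_\infty\le\varepsilon$. ∎

**Lemma 2.4 (Splitting inequality).** *For $x,z\in\ell_1$, $p\in\partial\mathcal R(x)$ and $I\subset\mathbb N$,*
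$$\tfrac12\langle p,x-z\rangle\ge\|x_I\|_1\|x_{I^c}\|_1+\mathcal R(x_{I^c})-\|x\|_1\bigl(\|(x-z)_I\|_1+\|z_{I^c}\|_1\bigr).\tag{2.4}$$

**Proof.** Write $x-z=x_{I^c}+(x-z)_I-z_{I^c}$. The first summand contributes
$$\tfrac12\langle p,x_{I^c}\rangle=\|x\|_1\|x_{I^c}\|_1-\eta\|x_{I^c}\|_2^2=\|x_I\|_1\|x_{I^c}\|_1+\mathcal R(x_{I^c}).$$
The other two are estimated by (2.2). ∎

The product $\|x_I\|_1\|x_{I^c}\|_1$ does not degenerate at $\eta=1$. It yields a substitute for the Radon–Riesz property at every non-zero limit.

**Lemma 2.5 (Strong convergence).** *Let $\{x^n\}$ be bounded in $\ell_1$, with $x^n\rightharpoonup z\ne0$ in $\ell_2$. If $p^n\in\partial\mathcal R(x^n)$ and $\limsup_n\langle p^n,x^n-z\rangle\le0$, then $\|x^n-z\|_1\to0$.*

**Proof.** Let $B=\sup_n\|x^n\|_1$. Fatou's lemma gives $z\in\ell_1$. For finite $I$ with $z_I\ne0$ we have $x^n_I\to z_I$, so (2.4) yields
$$\limsup_n\|x^n_{I^c}\|_1\le B\|z_{I^c}\|_1/\|z_I\|_1 .$$
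Thus $\limsup_n\|x^n-z\|_1\le(1+B/\|z_I\|_1)\|z_{I^c}\|_1$. Let $I$ increase to $\mathbb N$. ∎

The next condition is needed only for global minimizers and for the algorithm.

**Condition 2.6.** Either $\eta<1$, or $\liminf_{j\to\infty}\operatorname{dist}(y,\mathbb RAe_j)>0$.

It imposes no restriction in finite dimensions. It also follows from (1.3), since $\langle\omega_i,y-tAe_j\rangle=x_i^\dagger$ for $j\ne i$.

Every $x\in\ell_1$ can be written as $x=te_j+u$ with $|t|=\|x\|_\infty$ and $u_j=0$. From $\|x\|_2^2\le|t|\,\|x\|_1$ we get
$$\mathcal R(x)\ge\|x\|_1\|u\|_1 .\tag{2.5}$$

**Lemma 2.7 (Coercivity near the data).** *Under Condition 2.6, there are $\vartheta,K>0$ such that $\|Ax-y\|\le\vartheta$ implies $\|x\|_1\le K(1+\mathcal R(x))$.*

**Proof.** For $\eta<1$, use $\mathcal R(x)\ge(1-\eta)\|x\|_1^2$. Otherwise choose $0<d\le\|y\|$ and $j_0$ with $\operatorname{dist}(y,\mathbb RAe_j)\ge d$ for $j>j_0$, and put $\vartheta=d/3$. Write $x=te_j+u$ as above.

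If $\|A\|\|u\|_1\ge\vartheta$, then (2.5) gives $\|x\|_1\le\|A\|\mathcal R(x)/\vartheta$. If not, then $\|tAe_j-y\|<d$. This forces $j\le j_0$ and $Ae_j\ne0$. Hence $|t|\le(\|y\|+d)/\|Ae_j\|$, and $\|x\|_1$ is bounded by a constant. ∎

## 3 Properties of stationary points

Fix $\tau\ge1$. We treat a priori parameter choices and the discrepancy principle together.

**Definition 3.1.** Let $0<\varepsilon\le1$. Given $\alpha$, $\delta$ and $y^\delta$, a point $x$ is *$\varepsilon$-admissible* if it is $\varepsilon$-stationary, $\delta\le\varepsilon$, and at least one of the following holds:
$$\alpha\le\varepsilon\quad\text{and}\quad\delta^q\le\varepsilon\alpha,\tag{P}$$
$$\delta\le\|Ax-y^\delta\|\le\tau\delta.\tag{D}$$

**Theorem 3.2 (Convergence).** *Let $x^n$ be $\varepsilon_n$-admissible for $(\alpha_n,\delta_n,y^{\delta_n})$, where $\varepsilon_n\to0$. If $\{x^n\}$ is bounded in $\ell_2$, then a subsequence converges in $\ell_1$ to a critical solution. Boundedness is automatic if*
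$$\eta<1\qquad\text{or}\qquad\inf_j\|Ae_j\|>0.\tag{3.1}$$

**Proof.** Let $p^n$ be the subgradients from Definition 2.2, and let $r_n=\|Ax^n-y^{\delta_n}\|$. Under either (P) or (D), Lemma 2.3 gives
$$\langle p^n,x^n-z\rangle\le\varepsilon_n(1+\|x^n-z\|_1)\qquad\text{for every solution }z.\tag{3.2}$$
By (2.2), the left side is at least $2\mathcal R(x^n)-2\|x^n\|_1\|z\|_1$. Fix one solution and insert this bound into (3.2) and (2.3). We obtain a constant $K$ with
$$\mathcal R(x^n)\le K(1+\|x^n\|_1),\qquad r_n^q\le K\varepsilon_n(1+\|x^n\|_1).\tag{3.3}$$
Under (D), the second inequality follows directly from $r_n\le\tau\varepsilon_n$.

We claim that $\{x^n\}$ is bounded in $\ell_1$. If it is bounded in $\ell_2$, combine (3.3) with $\|x\|_1^2\le\mathcal R(x)+\|x\|_2^2$. If $\eta<1$, use $(1-\eta)\|x\|_1^2\le\mathcal R(x)$. If $a_0=\inf_j\|Ae_j\|>0$, write $x^n=t_ne_{j_n}+u^n$ as in (2.5). Then $\|u^n\|_1\le\max\{1,2K\}$, so
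$$a_0|t_n|\le r_n+\mathcal O(1)\le r_n^q+\mathcal O(1)\le K\varepsilon_n|t_n|+\mathcal O(1).$$
This proves the claim.

Now (3.3) gives $Ax^n\to y$. A subsequence converges weakly in $\ell_2$ to a solution $z$, and $z\ne0$ because $y\ne0$. By (3.2) and Lemma 2.5, it converges in $\ell_1$.

For $h\in\mathcal N$ we have $\langle p^n,h\rangle\ge-\varepsilon_n\|h\|_1$. Apply (2.1) with $u=x^n+th$, $t>0$, and pass to the limit. This gives $\mathcal R(z+th)\ge\mathcal R(z)-\eta t^2\|h\|_2^2$, so $z$ is critical. ∎

We turn to rates. The source condition (1.3) is replaced by the following assumption.

**Assumption 3.3.** $x^\dagger$ is a sparse $\mathcal R$-minimizing solution, and (1.1) has no other critical solution.

The key inequality holds near every sparse $\mathcal R$-minimizing solution, with no hypothesis on $A$. Its proof uses the negative curvature of the penalty. A related concavity argument shows in [16] that local $\ell_1-\ell_2$ minimizers have linearly independent active columns.

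**Lemma 3.4.** *Let $z$ be a sparse $\mathcal R$-minimizing solution. There are $c,C>0$ such that*
$$\langle p,x-z\rangle\ge2c\|x-z\|_1-C\|A(x-z)\|\tag{3.4}$$
*for all $x\in\ell_1$ with $\|x-z\|_2\le c$ and all $p\in\partial\mathcal R(x)$.*

**Proof.** Let $I=\operatorname{supp}z$ and $N=\|z\|_1>0$. For $h\in\ell_1$ put
$$d(h)=\sum_{i\in I}\operatorname{sign}(z_i)h_i+\|h_{I^c}\|_1,\qquad D(h)=2Nd(h)-2\eta\langle z,h\rangle .$$
Since $I$ is finite, $\|z+th\|_1=N+td(h)$ for small $t>0$. Therefore
$$\mathcal R(z+th)=\mathcal R(z)+tD(h)+t^2\bigl(d(h)^2-\eta\|h\|_2^2\bigr),\tag{3.5}$$
and in particular $D(h)=\mathcal R'(z;h)$.

*Step 1: $D(h)>0$ for $h\in\mathcal N\setminus\{0\}$.* Minimality gives $D(h)\ge0$. Suppose that $D(h)=0$. The vectors $z$ and $h$ are linearly independent, because $Az\ne0=Ah$. The Cauchy–Schwarz inequality is therefore strict, and
$$|d(h)|=\frac{\eta|\langle z,h\rangle|}N<\eta\|h\|_2\le\sqrt\eta\,\|h\|_2 .$$
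Then (3.5) gives $\mathcal R(z+th)<\mathcal R(z)$ for small $t>0$, a contradiction.

*Step 2: there are $c,C>0$ with*
$$D(h)\ge4c\|h\|_1-C\|Ah\|\qquad\text{for all }h\in\ell_1.\tag{3.6}$$
Otherwise, by homogeneity, there are $h^n$ with $\|h^n\|_1=1$ and $D(h^n)+n\|Ah^n\|<1/n$. As $D$ is bounded on the unit sphere of $\ell_1$, we have $Ah^n\to0$. Along a subsequence, $h^n\rightharpoonup h$ in $\ell_2$, with $h\in\mathcal N$ and $\|h\|_1\le1$. Since $h_I^n\to h_I$ and $\|h^n_{I^c}\|_1=1-\|h^n_I\|_1$,
$$D(h^n)\to D(h)+2N(1-\|h\|_1).$$
The limit equals $2N$ if $h=0$, and it is positive by Step 1 if $h\ne0$. This contradicts $D(h^n)<1/n$.

*Step 3.* Let $h=x-z$ and $p'\in\partial\mathcal R(z)$. Adding (2.1) at $x$ and at $z$ gives $\langle p-p',h\rangle\ge-2\eta\|h\|_2^2$. Maximizing over $p'$, we find
$$\langle p,h\rangle\ge D(h)-2\|h\|_2^2\ge D(h)-2c\|h\|_1$$
whenever $\|h\|_2\le c$. Together with (3.6), this is (3.4). ∎

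**Theorem 3.5 (Linear rate).** *Let Assumption 3.3 hold, and let $c,C$ be the constants of Lemma 3.4 for $x^\dagger$. For every $M>0$ there is $\varepsilon_M\in(0,1]$ such that every $\varepsilon_M$-admissible $x$ with $\|x\|_2\le M$ satisfies the following estimates.*

*Case 1. If (P) holds and $q=1$, then*
$$\|x-x^\dagger\|_1\le\frac1c\Bigl(\frac1\alpha+C\Bigr)\delta .$$

*Case 2. If (P) holds and $q>1$, then*
$$\|x-x^\dagger\|_1\le\frac1c\Bigl(\frac{\delta^q}{q\alpha}+C\delta+\frac{q-1}q(C^q\alpha)^{\frac1{q-1}}\Bigr).$$

*Case 3. If (D) holds, then*
$$\|x-x^\dagger\|_1\le\frac Cc(1+\tau)\delta .$$

*Under (3.1), one may take $M=\infty$.*

**Proof.** For small enough $\varepsilon_M$, all such points satisfy $\|x-x^\dagger\|_2\le c$. Otherwise Theorem 3.2 would produce a critical solution different from $x^\dagger$. Under (3.1), this argument needs no bound on $\|x\|_2$.

We may also assume $\varepsilon_M\le\min\{c,1/C\}$. With $r=\|Ax-y^\delta\|$, inequalities (2.3) and (3.4) give
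$$c\|x-x^\dagger\|_1\le\frac{\delta^q-r^q}{q\alpha}+C(r+\delta).\tag{3.7}$$
In Case 1 we have $C\le1/\alpha$, so the terms containing $r$ have a non-positive sum. In Case 2, maximize $Cr-r^q/(q\alpha)$ over $r\ge0$. In Case 3, the first term is non-positive and $r\le\tau\delta$. ∎

**Remark 3.6 (A priori estimation).** For $q>1$, a choice $\alpha\sim\delta^{q-1}$ satisfies (P) for small $\delta$ and gives
$$\|x-x^\dagger\|_2\le\|x-x^\dagger\|_1=\mathcal O(\delta).$$
For $q=1$, the same holds with any fixed $\alpha\le\varepsilon_M$. The stationarity tolerance need not tend to zero.

We next show that Assumption 3.3 cannot be weakened. The idea of deducing boundedness of the dual variables from a linear rate goes back to [7].

**Theorem 3.7 (Characterization).** *For an $\mathcal R$-minimizing solution $x^\dagger$, statements (a) and (b) are equivalent. If $q>1$, they are also equivalent to (c).*

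*(a) $x^\dagger$ is sparse and is the only critical solution.*

*(b) For every $M>0$ there are $\varepsilon,K>0$ with the following property. For all $\delta\le\varepsilon$, all data $y^\delta$ and all $\alpha>0$, every $\varepsilon$-stationary $x$ with $\|x\|_2\le M$ and (D) satisfies $\|x-x^\dagger\|_1\le K\delta$.*

*(c) For every $M>0$ there are $\varepsilon,K>0$ with the following property. For all $\delta\le\varepsilon$, all data $y^\delta$ and $\alpha=\delta^{q-1}$, every $\varepsilon$-stationary $x$ with $\|x\|_2\le M$ satisfies $\|x-x^\dagger\|_2\le K\delta$.*

**Proof.** Theorem 3.5 shows that (a) implies (b) and (c). Conversely, assume (b) or (c), and let $z$ be any critical solution. Since $x^\dagger$ is critical, it suffices to prove that $z=x^\dagger$ and that $z$ is sparse. Take $M=\|z\|_2+1$ and the corresponding $\varepsilon,K$.

Suppose first that $\mathcal R(z)=0$. Then $\eta=1$, $z$ has one non-zero entry, and $0\in\partial\mathcal R(z)$. Under (c), note that $z$ is stationary for $y^\delta=y$. Under (b), choose $y^\delta$ with $\|y^\delta-y\|=\delta$. Then $z$ satisfies (D) and is $\varepsilon$-stationary for large $\alpha$. In both cases, letting $\delta\to0$ gives $z=x^\dagger$.

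Now let $\mathcal R(z)>0$. The function $\Psi=\mathcal R+\eta\|\cdot-z\|_2^2$ is convex and lower semi-continuous on $\ell_2$. As $z$ is critical, $\Psi\ge\Psi(z)=\mathcal R(z)$ on the solution set. Let $x^n$ minimize the strongly convex functional
$$\frac n2\|Ax-y\|^2+\mathcal R(x)+2\|x-z\|_2^2,$$
and put $r_n=\|Ax^n-y\|$. Comparison with $z$ gives
$$\frac n2r_n^2+\Psi(x^n)+\|x^n-z\|_2^2\le\mathcal R(z).\tag{3.8}$$
Hence $r_n\to0$, and $\{x^n\}$ is bounded in $\ell_2$ and in $\ell_1$. Its weak cluster points are solutions, so $\liminf_n\Psi(x^n)\ge\mathcal R(z)$. By (3.8), $x^n\to z$ in $\ell_2$ and $\mathcal R(x^n)\to\mathcal R(z)$.

With $w^n=n(y-Ax^n)$, the optimality condition is
$$A^*w^n=p^n+4(x^n-z),\qquad p^n\in\partial\mathcal R(x^n).\tag{3.9}$$
Testing with $x^n$ gives $\langle w^n,Ax^n\rangle\to2\mathcal R(z)>0$. Thus $\liminf_n\|w^n\|>0$, and $r_n>0$ for large $n$. For large $n$, therefore, $\|x^n\|_2\le M$ and $x^n$ is $\varepsilon$-stationary for
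$$y^\delta=y,\qquad\alpha_n=r_n^{q-1}/\|w^n\| .$$

Under (b), take $\delta_n=r_n$. Then $\|x^n-x^\dagger\|_1\le Kr_n$, so $z=x^\dagger$. Moreover,
$$r_n\|w^n\|=\langle A^*w^n,x^\dagger-x^n\rangle\le Kr_n\|A^*w^n\|_\infty .$$
By (2.2) and (3.9), $\{w^n\}$ is bounded.

Under (c), take $\delta_n=\alpha_n^{1/(q-1)}=r_n\|w^n\|^{-1/(q-1)}$, which tends to zero. Again $z=x^\dagger$. From $r_n\le K\|A\|\delta_n$ we obtain $\|w^n\|\le(K\|A\|)^{q-1}$.

In both cases, $\{p^n\}$ is bounded in $\ell_2$ by (3.9). If $z_i\ne0$, then $|p_i^n|=2\|x^n\|_1-2\eta|x_i^n|$ for large $n$. Fatou's lemma now gives
$$\sum_{i\in\operatorname{supp}z}\bigl(\|z\|_1-|z_i|\bigr)^2<\infty .$$
Since $z_i\to0$ and $z\ne0$, the support of $z$ is finite. ∎

For global minimizers, the presence of other critical solutions does no harm.

**Theorem 3.8 (Global minimizers).** *Under Condition 2.6, the set $S$ of $\mathcal R$-minimizing solutions is non-empty. If its elements are sparse, there are $\varepsilon,c,C>0$ such that, for $\delta\le\varepsilon$:*

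*(a) $\mathcal J_\alpha$ has a global minimizer whenever (P) holds;*

*(b) every global minimizer with (P) or (D) satisfies the corresponding estimate of Theorem 3.5 for some $x^\dagger\in S$.*

*If Condition 2.6 fails, there are data $y^n\to y$ and points $x^n$, globally minimizing for these data and every $\alpha>0$, such that no subsequence of $\{x^n\}$ converges weakly to a solution.*

**Proof.** Lemma 2.7 and weak lower semi-continuity give $S\ne\emptyset$. Fix $z^0\in S$, put $m=\mathcal R(z^0)$, and let $\mathcal J_\alpha(x)\le\mathcal J_\alpha(z^0)$ with $\delta\le\varepsilon\le1$. Under (P),
$$\mathcal R(x)\le m+\varepsilon,\qquad\|Ax-y^\delta\|^q\le(1+qm)\varepsilon .$$
Under (D), we have $\mathcal R(x)\le m$ and $\|Ax-y^\delta\|\le\tau\varepsilon$. For small $\varepsilon$, Lemma 2.7 places all these points in a fixed bounded set. The direct method then proves (a).

Suppose that (b) fails with $\varepsilon=c=1/n$ and $C=n$ for all large $n$, and let $x^n$ be a violating minimizer. By Theorem 3.2, a subsequence converges in $\ell_1$ to a solution $z$. We have $\mathcal R(z)\le m$, so $z\in S$. For large $n$ in the subsequence, Lemma 3.4 applies to $x^n$ and $z$. It gives (3.7), and hence the estimates, with the fixed constants belonging to $z$. This contradicts the choice of $x^n$.

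If Condition 2.6 fails, then $\eta=1$ and $y^n=t_nAe_{j_n}\to y$ for some $t_n$ and $j_n\to\infty$. For these data, $x^n=t_ne_{j_n}$ satisfies $\mathcal J_\alpha(x^n)=0$. It tends to zero componentwise, and zero is not a solution. ∎

## 4 Error estimates via null space conditions

We first give conditions that imply Assumption 3.3. Recall that $A$ has the *null space property of order $k$* if $\|h_T\|_1<\|h_{T^c}\|_1$ for all $h\in\mathcal N\setminus\{0\}$ and $|T|\le k$; see [6].

**Proposition 4.1.** *Let $x^\dagger$ be a sparse solution with support $I$. Assumption 3.3 holds if*
$$\|h_I\|_1\|h_{I^c}\|_1<\mathcal R(h_{I^c})\qquad\text{for all }h\in\mathcal N\text{ with }h_I\ne0.\tag{4.1}$$
*Each of the following implies (4.1): injectivity of $A$, condition (1.3), condition (1.4), and the null space property of order $|I|+1$.*

**Proof.** Let $h\in\mathcal N\setminus\{0\}$ and $x=x^\dagger+h$. Put $a=\|x_I\|_1$ and $b=\|h_{I^c}\|_1$. For every $p\in\partial\mathcal R(x)$, Lemma 2.4 gives
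$$\tfrac12\langle p,h\rangle\ge a\bigl(b-\|h_I\|_1\bigr)+\bigl(\mathcal R(h_{I^c})-b\|h_I\|_1\bigr).$$
If $h_I=0$, the right side is at least $\|x^\dagger\|_1b>0$. If $h_I\ne0$, the second term is positive by (4.1). The first is then non-negative, because $\mathcal R(h_{I^c})\le b^2$ forces $\|h_I\|_1<b$.

Hence $\mathcal R'(x;-h)<0$, and $x$ is not critical. Replacing $h$ by $th$, we see that the Lipschitz function $t\mapsto\mathcal R(x^\dagger+th)$ has a positive derivative almost everywhere on $(0,1)$. Thus $x^\dagger$ is $\mathcal R$-minimizing.

Under injectivity or (1.3), every $h\in\mathcal N$ has $h_I=0$, so (4.1) is vacuous. The other two hypotheses give $\|h_I\|_1+\eta\|h_{I^c}\|_\infty<b$. For the null space property, this follows by adding to $I$ the index of a largest entry of $|h_{I^c}|$. Now use $\mathcal R(h_{I^c})\ge b(b-\eta\|h_{I^c}\|_\infty)$. ∎

In particular, Theorems 3.5 and 3.8 apply under the hypothesis (1.3) of [9], including the case $\eta=1$. For exact stationary points, we can make the constants explicit and allow non-sparse solutions.

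**Theorem 4.2 (Discrepancy principle).** *Let $x^\dagger$ be a solution, and let $x$ be any stationary point satisfying (D).*

*(a) Let $x^\dagger$ be sparse, let (1.3) hold, and put $\Gamma=\sum_{i\in\operatorname{supp}x^\dagger}\|\omega_i\|$. If $3\Gamma(1+\tau)\delta\le\|x^\dagger\|_1$, then*
$$\|x-x^\dagger\|_1\le3\Gamma(1+\tau)\delta .$$

*(b) Suppose that $\|h_T\|_1\le\rho\|h_{T^c}\|_1+\gamma\|Ah\|$ for all $h\in\ell_1$ and $|T|\le s+1$, where $0\le\rho<1$. Then*
$$\|x-x^\dagger\|_1\le\frac{2(1+\rho)}{1-\rho}\min_{|I|\le s}\|x^\dagger_{I^c}\|_1+\frac{2\gamma(1+\tau)}{1-\rho}\delta .$$

*(c) Let $A$ be injective. For each $n$ there is a smallest finite $\gamma_n$ such that*
$$\sum_{i\le n}|h_i|\le\frac12\sum_{i>n}|h_i|+\gamma_n\|Ah\|\qquad(h\in\ell_1).$$
*For every $M>0$ there is $\delta_M>0$ such that $\|x\|_2\le M$ and $\delta\le\delta_M$ imply*
$$\|x-x^\dagger\|_1\le11\inf_n\Bigl(\sum_{i>n}|x_i^\dagger|+\gamma_n(1+\tau)\delta\Bigr).$$
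*Under (3.1), one may take $M=\infty$.*

**Proof.** Let $h=x-x^\dagger$ and $\Delta=(1+\tau)\delta$, so that $\|Ah\|\le\Delta$. For an index set $I$, put $a=\|x_I\|_1$, $b=\|x_{I^c}\|_1$ and $\sigma=\|x^\dagger_{I^c}\|_1$. By (2.3) and (D), we have $\langle p,h\rangle\le0$. Lemma 2.4 therefore gives
$$ab+\mathcal R(x_{I^c})\le(a+b)(\|h_I\|_1+\sigma).\tag{4.2}$$

(a) Take $I=\operatorname{supp}x^\dagger$. Then $\sigma=0$, $\|h_I\|_1\le\Gamma\Delta$ and $a\ge2\Gamma\Delta>0$. From (4.2) we get $ab\le a\Gamma\Delta+ab/2$, so $b\le2\Gamma\Delta$. Hence $\|h\|_1\le3\Gamma\Delta$.

(b) Let $I$ attain the minimum. Let $j\notin I$ index a largest entry of $|x_{I^c}|$, and put $T=I\cup\{j\}$. The left side of (4.2) equals
$$(a+b)b-\eta\|x_{I^c}\|_2^2\ge(a+b)(b-|x_j|)=(a+b)\|x_{T^c}\|_1 .$$
Thus $\|x_{T^c}\|_1\le\|h_I\|_1+\sigma$, which also holds trivially if $x=0$. It follows that
$$\|h_{T^c}\|_1\le\|h_T\|_1+2\sigma\le\rho\|h_{T^c}\|_1+\gamma\Delta+2\sigma .$$
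Solve for $\|h_{T^c}\|_1$ and insert the result into $\|h\|_1\le(1+\rho)\|h_{T^c}\|_1+\gamma\Delta$.

(c) Let $I=\{1,\dots,n\}$. If no finite $\gamma_n$ existed, there would be $h^k$ with $\|h^k_I\|_1=1$, $\|h^k_{I^c}\|_1\le2$ and $Ah^k\to0$. A weak cluster point would be a non-zero element of $\ker A$.

Put $N=\|x^\dagger\|_1$. Since $x^\dagger$ is the only solution, Theorem 3.2 gives $\delta_M$, independent of $n$, such that $\|h\|_1\le N/9$. If $\sigma\ge N/9$, then $\|h\|_1\le\sigma$. Otherwise $a\ge7N/9$ and $b\le2N/9$, so (4.2) yields
$$\tfrac34b\le\|h_I\|_1+\sigma\le\tfrac12(b+\sigma)+\gamma_n\Delta+\sigma .$$
Hence $b\le6\sigma+4\gamma_n\Delta$, and
$$\|h\|_1\le\tfrac32(b+\sigma)+\gamma_n\Delta\le11(\sigma+\gamma_n\Delta).\qquad∎$$

Parts (a) and (b) need no bound on $x$, even for $\eta=1$. Part (b) is the classical estimate for $\ell_1$ minimization [6, Chapter 4], at the cost of one more order in the hypothesis. Part (c) has the form of the estimate proved in [5] for convex $\ell_1$ regularization.

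**Proposition 4.3 (Uniqueness).** *Let $q=2$, let $A$ be compact and injective, let $x^\dagger$ be sparse, and let $\alpha=\kappa\delta$ with fixed $\kappa>0$. For every $M>0$ and all small $\delta$, the functional $\mathcal J_\alpha$ has at most one stationary point with $\|x\|_2\le M$. If $\eta<1$, then for small $\delta$ its global minimizer is its only stationary point.*

**Proof.** By Theorem 3.5, the stationary points in question satisfy $\|x-x^\dagger\|_1=\mathcal O(\delta)$ uniformly. Hence $w=(y^\delta-Ax)/\alpha$ is uniformly bounded. Let $I=\operatorname{supp}x^\dagger$. If $i\notin I$ and $x_i\ne0$, then for small $\delta$
$$\|w\|\,\|Ae_i\|\ge|p_i|=2\|x\|_1-2\eta|x_i|\ge2\|x_I\|_1\ge\|x^\dagger\|_1 .$$
Since $\|Ae_i\|\to0$, all these points are supported in one finite set $F$ that does not depend on $\delta$. On $\mathbb R^F$, the form $\frac12\|Ax\|^2-\alpha\eta\|x\|_2^2$ is positive definite for small $\alpha$. So $\mathcal J_\alpha$ is strictly convex there, and each of these points is its unique minimizer on $\mathbb R^F$. For $\eta<1$, take $M=\infty$ and use Theorem 3.8(a). ∎

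## 5 Half variation method via continuation

Let $q=2$ and $L\ge\|A\|^2$. Let $\mathbb H_\lambda$ be the proximal operator of $\lambda\|\cdot\|_1^2$ on $\ell_2$; see [1, 9] for its evaluation. The half variation (HV) step is
$$T_\alpha(x)=\mathbb H_{\alpha/L}\Bigl(x+\frac{2\alpha\eta}Lx-\frac1LA^*(Ax-y^\delta)\Bigr).$$
We decrease $\alpha$ geometrically and solve each stage to an accuracy proportional to $\alpha$, following the homotopy method of Xiao and Zhang [15]. For convex sparse recovery, the use of sharpness to obtain geometric convergence appears in [13].

> **Algorithm 1.** HV-$(\ell_1^2-\eta\ell_2^2)$ algorithm with continuation.
>
> **Initialization:** Choose $x^0\in\ell_1$, $\alpha_0\ge\delta$ and $\varepsilon>0$. Set $u^{-1}=x^0$ and $m=\lfloor\log_2(\alpha_0/\delta)\rfloor$.
>
> **General step:** For $j=0,\dots,m$:
>
> 1. Set $\alpha_j=2^{-j}\alpha_0$.
> 2. Starting from $u^{j-1}$, iterate $x\mapsto x^+=T_{\alpha_j}(x)$ until $(L+2\alpha_0)\|x^+-x\|_2\le\varepsilon\alpha_j$.
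> 3. Set $u^j=x^+$.
>
> **Output:** $u^m$.

We need the standard proximal gradient estimates (compare [1, Chapter 10]) in the following form.

**Lemma 5.1.** *Let $x,u\in\ell_1$ and $x^+=T_\alpha(x)$. Then*
$$\mathcal J_\alpha(x^+)+\frac L2\|x^+-u\|_2^2\le\mathcal J_\alpha(u)+\Bigl(\frac L2+\alpha\Bigr)\|x-u\|_2^2 .\tag{5.1}$$
*If $(L+2\alpha)\|x^+-x\|_2\le\varepsilon\alpha$, then $x^+$ is $\varepsilon$-stationary.*

**Proof.** The point $x^+$ minimizes
$$Q(u)=\mathcal J_\alpha(u)+\Bigl(\frac L2+\alpha\eta\Bigr)\|u-x\|_2^2-\frac12\|A(u-x)\|^2 .$$
Up to an affine function, $Q(u)$ equals $\alpha\|u\|_1^2+\frac L2\|u\|_2^2$. Hence $Q(x^+)+\frac L2\|x^+-u\|_2^2\le Q(u)$. Since $Q\ge\mathcal J_\alpha$, this gives (5.1).

The optimality condition for $Q$ provides $p\in\partial\mathcal R(x^+)$ with
$$A^*(Ax^+-y^\delta)+\alpha p=\bigl((L+2\alpha\eta)\mathrm{Id}-A^*A\bigr)(x-x^+).$$
The operator on the right has norm at most $L+2\alpha$, and $\|\cdot\|_\infty\le\|\cdot\|_2$. ∎

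**Theorem 5.2 (Complexity).** *Let Assumption 3.3 hold and let $x^0\in\ell_1$ be arbitrary. Suppose that one of the following holds.*

*(a) Condition (3.1) holds, $\alpha_0>0$ is arbitrary, and $\varepsilon\le\varepsilon_\infty$, with $\varepsilon_\infty$ from Theorem 3.5.*

*(b) Condition 2.6 holds, and $\alpha_0,\varepsilon$ are below a positive threshold that may depend on $x^0$ but not on $\delta$ or $y^\delta$.*

*Then there is a constant $K$, independent of $\delta$ and $y^\delta$, such that for all $\delta\le\min\{\alpha_0,\varepsilon/2\}$, Algorithm 1 stops after at most $K(1+\log_2(\alpha_0/\delta))$ HV steps, and*
$$\|u^m-x^\dagger\|_1\le K\delta .$$

**Proof.** *Step 1: termination.* Apply (5.1) with $u=x$. No step of stage $j$ increases $\mathcal J_{\alpha_j}$, and every step except the last decreases it by at least $\kappa\alpha_j^2$, where
$$\kappa=\frac{L\varepsilon^2}{2(L+2\alpha_0)^2}.$$
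Lowering $\alpha$ does not increase the functional either, and the functional is non-negative. Thus stage $j$ has at most
$$1+\mathcal J_{\alpha_0}(x^0)/(\kappa\alpha_j^2)\tag{5.2}$$
steps. Here $\mathcal J_{\alpha_0}(x^0)$ is bounded uniformly for $\delta\le\alpha_0$.

*Step 2: the output of a stage.* Suppose that $\|u^j\|_2\le M$ and $\varepsilon,\alpha_j\le\varepsilon_M$. Since $\delta\le\alpha_j$, Lemma 5.1 shows that $u^j$ is $\varepsilon_M$-admissible with (P). Case 2 of Theorem 3.5 gives
$$\|u^j-x^\dagger\|_1\le\frac{(1+C)^2}{2c}\,\alpha_j .\tag{5.3}$$
The penalty is Lipschitz on bounded subsets of $\ell_1$, and $\alpha_j\le1$. Consequently
$$|\mathcal J_\alpha(u^j)-\alpha\mathcal R(x^\dagger)|\le K_1\alpha^2\qquad\text{for }\alpha\in\{\alpha_j,\alpha_j/2\},\tag{5.4}$$
where $K_1$ depends only on $c$, $C$, $\|A\|$ and $\|x^\dagger\|_1$. If (5.4) holds for both $j-1$ and $j$, then
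$$\mathcal J_{\alpha_j}(u^{j-1})-\mathcal J_{\alpha_j}(u^j)\le2K_1\alpha_j^2 .$$
In that case stage $j$ has at most $1+2K_1/\kappa$ steps.

*Step 3: proof under (a).* Take $M=\infty$. Step 2 bounds the length of every stage $j\ge1$ with $\alpha_{j-1}\le\varepsilon_\infty$. The remaining indices lie in a finite set independent of $\delta$, and (5.2) applies to them. Finally, $\alpha_m<2\delta\le\varepsilon$, so (5.3) gives the error bound.

*Step 4: proof under (b).* It suffices to find $M$ and a threshold such that $\alpha_0,\varepsilon\le\varepsilon_M$ and $\|u^j\|_2\le M$ for all $j\ge0$. The argument of Step 3 then applies.

Let $\alpha_0\le1$ and $x^k=T_{\alpha_0}^k(x^0)$. Put $\Lambda_0=\mathcal R(x^\dagger)+1$ and $E_k=\|x^k-x^\dagger\|_2^2+\Lambda_0$. As $\mathcal J_{\alpha_0}(x^\dagger)\le\alpha_0\Lambda_0$, inequality (5.1) with $u=x^\dagger$ gives
$$\mathcal J_{\alpha_0}(x^{k+1})+\frac L2E_{k+1}\le\Bigl(\frac L2+\alpha_0\Bigr)E_k .\tag{5.5}$$
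Let $n=\lceil1/\alpha_0\rceil\le2/\alpha_0$. Then $E_k\le B:=e^{4/L}E_0$ for $k\le n$. Summing (5.5) over $k<n$ and using monotonicity, we find
$$n\mathcal J_{\alpha_0}(x^n)\le\tfrac L2E_0+n\alpha_0B .$$
Hence $\mathcal J_{\alpha_0}(x^k)\le\alpha_0\Lambda$ for $k\ge n$, where $\Lambda=\frac L2E_0+B\ge\Lambda_0$. Neither $B$ nor $\Lambda$ depends on $\alpha_0$ or on the noise.

By Lemma 2.7, there are $\bar\alpha>0$ and $M\ge\|x^\dagger\|_2+\sqrt B$ such that
$$\delta\le\alpha\le\bar\alpha\quad\text{and}\quad\mathcal J_\alpha(x)\le\alpha\Lambda\qquad\Longrightarrow\qquad\|x\|_2\le M.\tag{5.6}$$
Choose $\alpha_0,\varepsilon\le\min\{\bar\alpha,\varepsilon_M,1/K_1\}$. Then $\|x^k\|_2\le M$ for every $k$, and in particular $\|u^0\|_2\le M$. If $j<m$ and $\|u^j\|_2\le M$, then (5.4) gives
$$\mathcal J_{\alpha_{j+1}}(u^{j+1})\le\mathcal J_{\alpha_{j+1}}(u^j)\le\alpha_{j+1}\Lambda_0 .$$
By (5.6), $\|u^{j+1}\|_2\le M$. Induction completes the proof. ∎

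## 6 Examples

The first example shows that Assumption 3.3 goes beyond the sufficient conditions of Section 4. The other two show that restrictions in our theorems are needed. We take $q=2$.

### 6.1 Recovery when $\ell_1$ minimization fails

Let $\eta=1$, and let $A$ be a matrix whose kernel is spanned by $h=(-2,-2,1,1,1)$. Let $x^\dagger=(10,2,0,0,0)$. Then
$$\tfrac12\mathcal R(x^\dagger+th)=\begin{cases}20+12t-5t^2,&0\le t\le1,\\-20+48t-t^2,&1\le t\le5.\end{cases}$$
Both polynomials have positive derivatives on their intervals. For $t\le0$ and for $t\ge5$, the modulus of every entry grows linearly with $|t|$. At every $t\ne0$, the derivative in the direction of $x^\dagger$ is therefore negative. Assumption 3.3 holds, and so does (3.1), since no $e_j$ lies in the kernel.

However, $\|x^\dagger+h\|_1=11<12=\|x^\dagger\|_1$. Thus $\ell_1$ minimization does not recover $x^\dagger$. Conditions (1.3), (1.4) and (4.1) all fail.

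### 6.2 The order $s+1$ cannot be lowered

Let $0<\eta\le1$, $s\ge1$ and $\theta=\eta/2$. Let $\ker A$ be spanned by $h=(1,\dots,1,\theta)\in\mathbb R^{2s+1}$. Then $A$ has the null space property of order $s$. Splitting vectors along $\ker A$ and its orthogonal complement shows that the hypothesis of Theorem 4.2(b) holds for $|T|\le s$, with $\rho=s/(s+\theta)$ and some $\gamma$.

Put $I=\{1,\dots,s\}$, $x^\dagger=-h_I$ and $z=h_{I^c}$. Both vectors solve the same equation, and
$$\tfrac12\mathcal R'(z;\pm h)=s(s+\theta)\pm\mathcal R(z)\ge\theta(s+2\theta^2-\theta)>0 .$$
So $z$ is a second critical solution. By convexity of $\partial\mathcal R(z)$, some $p$ in this set is orthogonal to $h$. Thus $p=A^*w$, and $w\ne0$ because $\langle p,z\rangle=2\mathcal R(z)>0$.

For every $\alpha>0$, the point $z$ is stationary for $y^\delta=y+\alpha w$ and satisfies (D) with $\delta=\alpha\|w\|$. Its error does not tend to zero with $\delta$.

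### 6.3 The ball is needed for $\eta=1$

Let $\eta=1$, $Y=\ell_2$, $Ae_j=e_j/j$ and $x^\dagger=e_1$. Take $\alpha=\delta$, $y^\delta=e_1+\delta e_j$ and $x=j\delta e_j$ with $j\ge2$. Then $A^*(y^\delta-Ax)/\alpha=e_1/\delta$, while
$$\partial\mathcal R(x)=\{p:\ p_j=0,\ \|p\|_\infty\le2j\delta\}.$$
Hence $x$ is stationary once $2j\delta^2\ge1$, and its error is unbounded as $j\to\infty$. Without (3.1), one therefore cannot take $M=\infty$ in Theorem 3.5.

## 7 Conclusion

The linear rate of $\ell_1^2-\eta\ell_2^2$ regularization does not require global minimization, the source condition (1.3), or $\eta<1$. On bounded sets, it holds for all approximate stationary points exactly when the $\mathcal R$-minimizing solution is sparse and is the only critical solution. Under the hypotheses of Theorem 5.2, the half variation method with continuation attains this rate in logarithmically many steps. The constants in the general theorems come from compactness arguments and are not explicit. Under (1.3) or a robust null space property, Theorem 4.2 gives explicit constants that do not depend on $\eta$.
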